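# Global minimization of L1 over L2 from noisy Gaussian measurements: exact error and a sharp stability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained $L_1/L_2$ model with an $m\times n$ Gaussian sensing matrix, $m/n\to\delta\in(0,1)$, a signal with i.i.d. entries, and Gaussian noise. We attach to it an explicit minimization problem in two scalar variables, together with a stability index $\chi$. For almost all noise levels and regularization parameters at which the scalar problem beats two trivial competitors, we prove a dichotomy. If $\chi<1$, then with high probability the model has exactly one global minimizer, and the scalar problem gives its limiting objective value and mean squared error. Moreover, the alternating direction method of multipliers (ADMM) converges to it at a dimension-free linear rate from every point whose normalized objective value is within a fixed margin of the minimum. If $\chi>1$, the optimal value is strictly larger than the scalar one.

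As an application, consider any sparse signal law with finite moments, any $\delta$ above the Donoho–Tanner threshold, and small noise. With a suitable regularization parameter, ADMM started at a tuned Lasso solution converges to a point whose error is strictly smaller than that of the optimally tuned Lasso. Above a further threshold on $\delta$, this point is the global minimizer.

**Key words.** Sparsity, $L_1/L_2$ minimization, global optimality, alternating direction method of multipliers, linear convergence, approximate message passing

**AMS subject classifications.** 90C26, 94A12, 62J07, 60B20

## 1. Introduction

Compressive sensing aims to reconstruct a sparse vector $\mathbf x^*\in\mathbb R^n$ from $\mathbf b=A\mathbf x^*+\mathbf e$, where $A$ has $m<n$ rows and $\mathbf e$ is noise. The standard estimator is $L_1$-regularized least squares, the Lasso. For Gaussian matrices its error is known exactly [3, 8]. Part of that error comes from shrinking the large entries, which motivates the scale-invariant model

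$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x):=\gamma\frac{\|\mathbf x\|_1}{\|\mathbf x\|_2}+\frac12\|A\mathbf x-\mathbf b\|_2^2, \tag{1.1}$$

where the ratio equals $1$ at $\mathbf 0$.

Tao [15] derived the proximal operator of $L_1/L_2$ and built an ADMM scheme on it. If the iterates are bounded, this scheme converges to a stationary point, and linearly so under further conditions. In the experiments of [15] it is started at an $L_1$ solution and recovers signals from noisy data accurately. This leaves two questions. Does the algorithm find the global minimizer of (1.1)? How accurate is its output compared with the Lasso?

The first question requires assumptions on the data. Problem (1.1) is strongly NP-hard [16], and minimizing the ratio over a subspace is hard even to approximate [5]. Known positive results include local optimality [14], sufficient conditions for recovery [20, 21], and linear convergence to stationary points of constrained models [22]. They neither determine the error nor identify the limit of an algorithm with the global minimizer. The theory of stationary points in [12] concerns separable penalties and gives errors up to constants.

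We address both questions for Gaussian matrices with $m/n\to\delta\in(0,1)$, i.i.d. signals with finite moments, and Gaussian noise. There are three contributions.

1. **Exact error and global convergence.** We introduce a problem in two scalar variables. Its minimizer is regular, in the sense of Definition 3.1, for almost all parameters satisfying the explicit inequality (3.7). If it is regular and its index $\chi$ is below one, then (1.1) has a unique global minimizer, whose error we compute. ADMM converges to it at a dimension-free linear rate from a sublevel set of fixed normalized height, without a boundedness assumption (Theorem 5.1(i)).

2. **Sharpness.** If the scalar minimizer is regular and $\chi>1$, the scalar formula for the optimal value is false (Theorem 5.1(ii)).

3. **Improvement over $L_1$.** For small noise and suitable $\gamma$, a tuned Lasso solution is a valid starting point throughout the Donoho–Tanner region. The limit of ADMM has strictly smaller error than the optimally tuned Lasso, for every sparse signal law. It is the global minimizer when $\delta$ also exceeds the threshold $\delta_3$ in (3.10) (Theorem 5.2 and Corollary 5.3).

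The closest work in method is that of Vilucchio et al. [18]. They match Gordon's lower bound [10, 17] with an upper bound from approximate message passing (AMP), and obtain exact asymptotics for nonconvex separable models under the replicon condition. Our condition $\chi<1$ is of this type, and we take that matching argument from them. Beyond it, we treat a penalty that is neither separable nor coercive, prove uniqueness and an error bound for the actual minimizer, and prove the converse.

Three other ideas are borrowed. The contraction argument for AMP is Bolthausen's [6]. Applying a Gaussian comparison after conditioning on AMP is due to Celentano [7]. The converse counts stationary points as in [1, 9], and the sign of its exponent comes from the change of branch behind Plefka's condition [13]. Small-noise comparisons of separable penalties appear in [19, 23].

Section 2 collects notation and tools. Section 3 analyzes the scalar model, and Section 4 describes the algorithms. The main theorems are in Section 5 and conclusions in Section 6. Two proofs are deferred to the appendices.

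## 2. Preliminary

The following setting is in force throughout. The objects $A$, $\mathbf e$, $\mathbf x^*$ are independent. Their entries are i.i.d. with laws $\mathcal N(0,1/m)$, $\mathcal N(0,\sigma^2)$ and that of $X$, respectively. Here $\sigma>0$, all moments of $X$ are finite, and $\mathbb EX^2=1$. We let $m/n\to\delta\in(0,1)$ and set $\gamma=\lambda\sqrt n$ with $\lambda>0$ fixed. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed. Recall that $\|A\|_2\to1+\delta^{-1/2}$.

For vectors of any length we write $\|\mathbf u\|=\|\mathbf u\|_2/\sqrt n$ and $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/n$. For random variables, the same symbols denote the $L^2$ norm and inner product. Put

$$r(\mathbf x)=\frac{\|\mathbf x\|_1}{\sqrt n\,\|\mathbf x\|_2},\qquad r(Y)=\frac{\mathbb E|Y|}{\|Y\|},\qquad F_n=\frac Fn=\lambda r(\mathbf x)+\frac12\|A\mathbf x-\mathbf b\|^2,$$

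with $r(0)=0$ for the zero random variable. Let $\mathrm{soft}(v,\theta)=\mathrm{sign}(v)(|v|-\theta)_+$, and let $\mathrm{SGN}$ be the entrywise subdifferential of the absolute value. For $\mathbf x\ne\mathbf 0$, the set $\partial F(\mathbf x)$ consists of the vectors

$$\mathbf w=A^\top(A\mathbf x-\mathbf b)+\lambda\Big(\frac{\mathbf s}{\|\mathbf x\|}-\frac{r(\mathbf x)\,\mathbf x}{\|\mathbf x\|^2}\Big),\qquad \mathbf s\in\mathrm{SGN}(\mathbf x). \tag{2.1}$$

The directional derivative of $F_n$ along $\mathbf d$ is at least $\langle\mathbf w,\mathbf d\rangle$. We call $\mathbf x$ stationary if $\mathbf 0\in\partial F(\mathbf x)$.

Let $\mathbf u=\mathbf x+t\mathbf d\neq\mathbf 0$ and $\phi(t)=\|\mathbf u\|_1/n$. The function $\phi$ is convex and $|\phi'|\le\|\mathbf d\|$. Hence, in the sense of distributions,

$$\frac{d^2}{dt^2}r(\mathbf u)\ \ge\ -\frac{2\phi'\langle\mathbf u,\mathbf d\rangle}{\|\mathbf u\|^3}-\frac{r(\mathbf u)\|\mathbf d\|^2}{\|\mathbf u\|^2}+\frac{3r(\mathbf u)\langle\mathbf u,\mathbf d\rangle^2}{\|\mathbf u\|^4}\ \ge\ -\frac{3\|\mathbf d\|^2}{\|\mathbf u\|^2}. \tag{2.2}$$

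The first inequality is an equality where $\phi$ is affine. The same statements hold for random variables.

**Lemma 2.1** (Gordon [10]; see also [17]). *Let the matrix $G$ and the vectors $\boldsymbol\xi,\mathbf g$ have independent standard Gaussian entries, with $G\in\mathbb R^{k\times l}$, $\boldsymbol\xi\in\mathbb R^k$, $\mathbf g\in\mathbb R^l$. For any family of pairs $(\mathbf h_j,\varphi_j)\in\mathbb R^l\times\mathbb R$,*

$$\mathbb P\big(\exists j:\|G\mathbf h_j\|_2<\varphi_j\big)\le2\,\mathbb P\big(\exists j:\|\boldsymbol\xi\|_2\|\mathbf h_j\|_2+\mathbf g^\top\mathbf h_j<\varphi_j\big).$$

Finally, if $Z,Z'$ are jointly Gaussian standard variables and $\psi$ is Lipschitz, then

$$\|\psi(Z)-\psi(Z')\|\le\|\psi'(Z)\|\,\|Z-Z'\|. \tag{2.3}$$

This follows from the Hermite expansion of $\psi$ and the inequality $1-t^k\le k(1-t)$ on $[-1,1]$.

## 3. Scalar model

### 3.1. Analytical formula

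Let $Z$ be standard Gaussian and independent of $X$. For $\tau>0$ and $\theta\ge0$, put $V=X+\tau Z$ and $a_j=\mathbb E|\mathrm{soft}(V,\theta)|^j$, and define

$$p=\mathbb P(|V|>\theta),\qquad c=1+\frac{\theta a_1}{a_2},\qquad \eta(v)=c\,\mathrm{soft}(v,\theta),\qquad Y_{\tau,\theta}=\eta(V). \tag{3.1}$$

This enlarged soft thresholding is the population form of the proximal formula in [15]. With $r=r(Y_{\tau,\theta})=a_1/\sqrt{a_2}$ and $N=\|Y_{\tau,\theta}\|=\sqrt{a_2}+\theta r$, we have

$$V=Y_{\tau,\theta}/c+\theta S\ \text{ with } S\in\mathrm{SGN}(Y_{\tau,\theta}),\qquad\langle Y_{\tau,\theta},V\rangle=N^2,\qquad\theta r=(1-1/c)N. \tag{3.2}$$

The scalar model is the minimization of

$$f(\tau,\theta)=\lambda r+\tfrac12s_+^2,\qquad s=s(\tau,\theta)=\frac{1+\delta\sigma^2+\delta\tau^2-N^2}{2\tau\sqrt\delta}. \tag{3.3}$$

It is a reduction of the functional

$$\mathcal F(Y)=\lambda r(Y)+\tfrac12\big(R(Y)-\langle Z,Y\rangle/\sqrt\delta\big)_+^2,\qquad R(Y)=\sqrt{\delta\sigma^2+\|Y-X\|^2}.$$

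Here $Y$ ranges over square-integrable variables having any joint law with $(X,Z)$.

**Definition 3.1.** A pair $(\tau,\theta)\in(0,\infty)^2$, with $\hat Y=Y_{\tau,\theta}$, is a *fixed point* if

$$\tau^2=\sigma^2+\|\hat Y-X\|^2/\delta,\qquad\lambda=\omega\theta\|\hat Y\|,\qquad\text{where }\ \omega=1-cp/\delta. \tag{3.4}$$

Its *value* is $\hat f=\mathcal F(\hat Y)$, and its *stability index* is $\chi=c^2p/\delta$. It has *$(\ell,\mu)$-growth*, where $\ell,\mu>0$, if $\|\hat Y-X\|<\ell$ and

$$\mathcal F(Y)\ge\hat f+\mu\|Y-\hat Y\|^2\quad\text{whenever }\|Y-X\|\le2\ell. \tag{3.5}$$

It is *regular* if it has such growth for every large $\ell$, with $\mu$ depending on $\ell$, and there are $r_1>\hat f/\lambda$ and $\delta'<\delta$ such that

$$\langle Z,Y\rangle\le\sqrt{\delta'}\,\|Y\|\quad\text{whenever }r(Y)\le r_1. \tag{3.6}$$

It suffices to check (3.5) for $Y\ne0$, because indicators of rare events approximate the case $Y=0$.

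At a fixed point we write $R=\tau\sqrt\delta$, $\bar p=p/\delta$ and $\kappa=\omega(1-1/c)$. Then $0<\omega<1$ and $\bar p<1$. By (3.2), $\kappa=\lambda r(\hat Y)/\|\hat Y\|^2$. Gaussian integration by parts gives $\langle Z,\hat Y\rangle=\tau cp$, so that $\hat f=\lambda r(\hat Y)+\frac12\omega^2R^2$.

### 3.2. Solution's property for generic parameters

Let $r_\delta=\sup_{t>0}\big(\sqrt\delta-\|\mathrm{soft}(Z,t)\|\big)/t$, and consider the condition

$$\inf f<\min\big\{\tfrac12(1+\delta\sigma^2),\ \lambda r_\delta\big\}. \tag{3.7}$$

The two terms correspond to vectors that collapse to zero and to vectors that escape along the null space of $A$.

**Theorem 3.2.** *Fix $\delta$ and the law of $X$. For Lebesgue almost every $(\sigma,\lambda)$ satisfying (3.7), the function $f$ has a unique minimizer. It is a regular fixed point, and $\hat f=\min f$.*

*Proof.* **Reduction.** For every $Y$ and $\tau$,

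$$\frac{\|Y-V\|^2+\delta\sigma^2+(\delta-1)\tau^2}{2\tau\sqrt\delta}=R(Y)-\frac{\langle Z,Y\rangle}{\sqrt\delta}+\frac{(R(Y)-\tau\sqrt\delta)^2}{2\tau\sqrt\delta}. \tag{3.8}$$

At $Y=Y_{\tau,\theta}$ the left side is $s(\tau,\theta)$. Hence $\mathcal F(Y_{\tau,\theta})\le f(\tau,\theta)$.

Differentiation gives $\partial_\theta r=(a_1^2-pa_2)/a_2^{3/2}<0$ and $\partial_\theta N=\theta\,\partial_\theta r$. Also $r\le\sqrt p\to0$ as $\theta\to\infty$. Given $Y\neq0$, choose $\tau=R(Y)/\sqrt\delta$. Choose $\theta$ with $r(Y_{\tau,\theta})=r(Y)$, or $\theta=0$ if $r(Y)>r(V)$. By (3.2),
$$\langle Y,V\rangle\le\langle Y,Y_{\tau,\theta}\rangle/c+(1-1/c)N\|Y\|,$$
and therefore $\|Y-V\|^2\ge\|Y_{\tau,\theta}-V\|^2+\|Y-Y_{\tau,\theta}\|^2/c$. With (3.8) this yields

$$\mathcal F(Y)\ge\lambda r(Y_{\tau,\theta})+\frac12\Big(s(\tau,\theta)+\frac{\|Y-Y_{\tau,\theta}\|^2}{2c\tau\sqrt\delta}\Big)_+^2\ge f(\tau,\theta). \tag{3.9}$$

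In particular, $\inf\mathcal F=\inf f$.

**Existence.** Choose $r_1$ with $\inf f/\lambda<r_1<r_\delta$. The bound $\langle Z,Y\rangle\le(\|\mathrm{soft}(Z,t)\|+t\,r(Y))\|Y\|$ gives (3.6).

If $f\le\lambda r_1$, then $N\le1+\tau\sqrt{\delta'}$ by (3.2) and (3.6), so (3.3) bounds $\tau$ from above. The inequality $N^2\le1+\tau^2$ bounds $\tau$ away from zero. For such $\tau$, letting $\theta\to\infty$ gives $N\to0$ and $\liminf f\ge(1+\delta\sigma^2)/2$. Thus the low sublevel sets of $f$ are compact, and a minimizer exists.

We have $\partial_\theta f=\big(\lambda-s_+\theta N/(\tau\sqrt\delta)\big)\partial_\theta r$. So at a minimizer, $\theta>0$, $s>0$ and $\lambda=s\theta N/(\tau\sqrt\delta)$. There $\mathcal F(Y_{\tau,\theta})=f(\tau,\theta)$, so (3.8) forces $R(Y_{\tau,\theta})=\tau\sqrt\delta$ and $s=\omega\tau\sqrt\delta$. This is (3.4).

**Genericity.** Where $s>0$, the function $f$ is smooth in $(\tau,\theta,\lambda,\sigma^2)$, with $\partial_\lambda f=r$ and $\partial_{\sigma^2}f=\sqrt\delta\,s/(2\tau)$. Let $\nabla$ act on $(\tau,\theta)$. At a critical point, $\nabla s$ is parallel to $\nabla r$. Since $\partial_\theta r\ne0$, the vectors $\nabla r$ and $\nabla(s/\tau)$ are linearly independent there. By the parametric form of Sard's theorem, all critical points are nondegenerate for almost every $(\lambda,\sigma^2)$.

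Nondegenerate critical points lie on countably many smooth branches. Suppose that two of them have the same value of $f$, $\partial_\lambda f$ and $\partial_{\sigma^2}f$. Then they have the same $r$, hence the same $s$, hence the same $\tau$, and so they coincide. Ties between distinct critical points therefore lie on countably many smooth curves in the parameter plane. For almost all parameters the minimizer is thus unique, with a positive definite Hessian.

**Growth.** If the pair $(\tau,\theta)$ assigned to $Y$ lies outside a small neighborhood of the minimizer, then $\mathcal F(Y)-\hat f$ is at least a positive constant. Inside that neighborhood, $s$ is bounded away from zero, $f$ grows quadratically, and $(\tau,\theta)\mapsto Y_{\tau,\theta}$ is Lipschitz. Hence (3.9) gives (3.5) for every $\ell$. ∎

### 3.3. Solution's property for small noise

Suppose that $\rho=\mathbb P(X\ne0)<1$, and let $a=\mathbb E|X|$, so that $0<a^2\le\rho$. Define

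$$M(\alpha)=\rho+\alpha^2(\rho-a^2)+(1-\rho)\|\mathrm{soft}(Z,\alpha)\|^2,\qquad p_0(\alpha)=\rho+(1-\rho)\mathbb P(|Z|>\alpha),$$

$$\delta_1=\min_{\alpha>0}\{M(\alpha)+\alpha^2a^2\},\qquad\delta_2=\inf_{\alpha>0}M(\alpha),\qquad\delta_3=\sup_{r(Y)\le a,\ Y\ne X}\frac{\langle Z,Y\rangle_+^2}{\|Y-X\|^2}. \tag{3.10}$$

The number $\delta_1$ is the Donoho–Tanner threshold, and $\delta_2<\delta_1$.

**Proposition 3.3.** *Let $\alpha>0$ satisfy $M(\alpha)<\delta$. Let $\tau\to0$ and $\theta/\tau\to\alpha$, with $\omega>0$, and define $\sigma$ and $\lambda$ by (3.4).*

*(i) We have $c\to1$, $p\to p_0(\alpha)$, $\|\hat Y-X\|^2/\tau^2\to M(\alpha)$ and $\sigma^2/\tau^2\to1-M(\alpha)/\delta$.*

*(ii) For every $K>0$ there is $\ell\in(0,1/4]$ such that the fixed point has $(\ell,K\lambda)$-growth for all small $\tau$.*

*(iii) If $\delta>\delta_3$, the fixed point is regular for all small $\tau$.*

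*Proof.* (i) We have $(c-1)/\tau\to\alpha a$ and $|\mathrm{soft}(V,\theta)-X|\le\tau|Z|+\theta$. By dominated convergence,
$$\frac{\hat Y-X}{\tau}\to1_{X\ne0}\,(Z-\alpha\,\mathrm{sign}X+\alpha aX)+1_{X=0}\,\mathrm{soft}(Z,\alpha)\quad\text{in }L^2.$$
The limit has squared norm $M(\alpha)$, and the other assertions follow.

(ii) Let $D=Y-\hat Y$. The gradient at $\hat Y$ of the second term of $\mathcal F$ is $\omega(\hat Y-V)=\kappa\hat Y-\omega\theta S$. It cancels the subgradient $\omega\theta S-\kappa\hat Y$ of $\lambda r$.

Let $\varphi$ be the angle between $(Y-X,\sigma\sqrt\delta)$ and $(\hat Y-X,\sigma\sqrt\delta)$. Then $R(Y)$ exceeds its linearization at $\hat Y$ by $R(Y)(1-\cos\varphi)$, and
$$R(Y)^2\sin^2\varphi=\|D\|^2-\langle D,\hat Y-X\rangle^2/R^2\ge(\sigma/\tau)^2\|D\|^2.$$
For $\|Y-X\|\le2\ell$ and small $\tau$, we have $R(Y)\le3\ell$ and $\|Y\|\ge1/2$. Convexity of $t\mapsto t_+^2/2$ and (2.2) now give
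$$\mathcal F(Y)-\hat f\ge\Big(\frac{\omega R\,\sigma^2}{6\ell\tau^2}-6\lambda\Big)\|D\|^2 .$$
Since $\omega R/\lambda\to\sqrt\delta/\alpha$, a small enough $\ell$ works.

(iii) Fix $t>0$. Add to $Y$ a variable of norm $t\|Y\|$ supported on an independent event, and let the probability of that event tend to zero. The definition of $\delta_3$ gives
$$\langle Z,Y\rangle\le\sqrt{\delta_3}\,(\|Y-X\|+t\|Y\|)\quad\text{if }r(Y)<a\sqrt{1+t^2}.$$
Take $\ell$ from (ii) with $K=1$, and take $t$ small. We obtain $r_1>a$ and $\delta'<\delta$ such that $\langle Z,Y\rangle\le\sqrt{\delta'}\|Y-X\|$ whenever $r(Y)\le r_1$ and $\|Y-X\|\ge2\ell$. Scaling $Y$ to infinity gives the inequality in (3.6). Also, for $\|Y-X\|\ge2\ell$,
$$\mathcal F(Y)\ge\min\big\{\lambda r_1,\ 2\ell^2(1-\sqrt{\delta'/\delta})^2\big\}.$$
Since $\hat f/\lambda\to a$ and $\lambda\to0$, the right side exceeds $\hat f$ for small $\tau$. Together with (ii), this proves regularity. ∎

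**Remark 3.4.** For every signal law,
$$\sqrt{\delta_3}\le\inf_{t>0}\Big\{\sqrt{\rho+(1-\rho)\|\mathrm{soft}(Z,t)\|^2}+t\sqrt\rho\Big\}.$$
Thus $\delta_3\le(2+o(1))\rho\log(1/\rho)$ as $\rho\to0$, which is the leading order of $\delta_1$.

To prove the bound, write $\langle Z,Y\rangle=\langle Z,Y-X\rangle$ and soft-threshold $Z$ on $\{X=0\}$. It then suffices to show $a\|Y\|-\mathbb E[|Y|;X\ne0]\le\sqrt\rho\,\|Y-X\|$. We may assume $XY\ge0$. Let $\varphi$ and $\varphi_0$ be the angles that $Y$ and $\mathrm{sign}X$ make with $X$. The left side is at most
$$\sqrt\rho\,\|Y\|\big(\cos\varphi_0-\cos\min\{\varphi_0+\varphi,\pi/2\}\big)\le\sqrt\rho\,\|Y\|\sin\varphi\le\sqrt\rho\,\|Y-X\|.$$

**Remark 3.5.** Regular fixed points with $\chi>1$ exist. Let $\delta>\max\{\delta_2,\delta_3\}$ and choose $\alpha$ with $p_0(\alpha)=\delta$. The identity $M(\alpha)-p_0(\alpha)=\alpha M'(\alpha)/2$, convexity of $M$ and monotonicity of $p_0$ give $M(\alpha)<\delta$. By continuity we can let $\tau\to0$ and $\theta/\tau\to\alpha$ with $cp/\delta=c^{-1/2}$. Then $\omega>0$ and $\chi=\sqrt c>1$, and Proposition 3.3(iii) applies.

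## 4. Computational approach

### 4.1. ADMM

Fix $\beta>2(1+\delta^{-1/2})^2$, so that $\beta\ge2\|A\|_2^2$ w.h.p. We use the scheme of [15], initialized with $\mathbf y^0=\mathbf x^0$ and $\mathbf u^0=A^\top(A\mathbf x^0-\mathbf b)$:

$$\begin{cases}\mathbf x^{k+1}\in\arg\min_{\mathbf x}\ \gamma\frac{\|\mathbf x\|_1}{\|\mathbf x\|_2}+\frac\beta2\|\mathbf x-\mathbf y^k+\mathbf u^k/\beta\|_2^2,\\ \mathbf y^{k+1}=(A^\top A+\beta I)^{-1}(A^\top\mathbf b+\mathbf u^k+\beta\mathbf x^{k+1}),\\ \mathbf u^{k+1}=\mathbf u^k+\beta(\mathbf x^{k+1}-\mathbf y^{k+1}).\end{cases} \tag{4.1}$$

The next lemma is the standard descent analysis [11, 15], with the constants made explicit.

**Lemma 4.1.** *Let $\beta\ge2\|A\|_2^2$. Then $F_n(\mathbf x^k)\le F_n(\mathbf x^0)$ and $\|\mathbf x^{k+1}-\mathbf x^k\|\le4\sqrt{F_n(\mathbf x^0)/\beta}$. Suppose further that, for some $\hat{\mathbf x}$, every iterate $\mathbf x$ is nonzero and satisfies $F_n(\mathbf x)\ge F_n(\hat{\mathbf x})$ and*

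$$\|\mathbf x-\hat{\mathbf x}\|^2+F_n(\mathbf x)-F_n(\hat{\mathbf x})\le C\|\mathbf w\|^2\quad\text{for all }\mathbf w\in\partial F(\mathbf x). \tag{4.2}$$

*Then $\|\mathbf x^k-\hat{\mathbf x}\|\le C'\vartheta^k\sqrt{F_n(\mathbf x^0)}$ for $k\geq1$, where $C'$ and $\vartheta<1$ depend only on $C$ and $\beta$.*

*Proof.* We have $\mathbf u^k=A^\top(A\mathbf y^k-\mathbf b)$ for all $k$. So the augmented Lagrangian divided by $n$ equals
$$\mathcal L_k=F_n(\mathbf x^k)+\tfrac\beta2\|\mathbf x^k-\mathbf y^k\|^2-\tfrac12\|A(\mathbf x^k-\mathbf y^k)\|^2\ge F_n(\mathbf x^k)\ge0,$$
and $\mathcal L_0=F_n(\mathbf x^0)$. Let $\Delta_k=\|\mathbf y^{k+1}-\mathbf y^k\|$. The three updates change the Lagrangian by at most $0$, $-\beta\Delta_k^2/2$ and $\beta\Delta_k^2/4$. Thus $\mathcal L_{k+1}\le\mathcal L_k-\beta\Delta_k^2/4$. The last update also gives $\|\mathbf x^{k+1}-\mathbf y^{k+1}\|\le\Delta_k/2$. The first two assertions follow.

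Optimality in the first update shows that
$$A^\top A(\mathbf x^{k+1}-\mathbf y^{k+1})-\beta(\mathbf y^{k+1}-\mathbf y^k)\in\partial F(\mathbf x^{k+1}).$$
This vector has norm at most $2\beta\Delta_k$. By (4.2), both $\mathcal L_{k+1}-F_n(\hat{\mathbf x})$ and $\|\mathbf x^{k+1}-\hat{\mathbf x}\|^2$ are at most a constant times $\mathcal L_k-\mathcal L_{k+1}$. Both therefore decay geometrically. ∎

### 4.2. Approximate message passing

Fix a fixed point and its map $\eta$. Let the pairs of entries of $(\mathbf x^*,\mathbf x_0)$ be i.i.d. copies of a pair $(X,X_0)$ with finite moments, independent of $(A,\mathbf e)$. Starting from $\mathbf z_0=\mathbf b-A\mathbf x_0$, AMP iterates

$$\mathbf v_t=\mathbf x_t+A^\top\mathbf z_t,\qquad\mathbf x_{t+1}=\eta(\mathbf v_t),\qquad\mathbf z_{t+1}=\mathbf b-A\mathbf x_{t+1}+\frac{\mathbb E\eta'(X+G_t)}{\delta}\,\mathbf z_t. \tag{4.3}$$

Here $(G_t)$ is the centered Gaussian sequence, independent of $(X,X_0)$, defined by

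$$\langle G_s,G_t\rangle=\sigma^2+\langle X_s-X,X_t-X\rangle/\delta,\qquad X_{t+1}=\eta(X+G_t). \tag{4.4}$$

The state evolution theorem ([2]; [4, Theorem 1]) gives the following limits in probability for each fixed $T$. The empirical law of the entries of $(\mathbf x^*,\mathbf x_0,\mathbf v_0-\mathbf x^*,\dots,\mathbf v_T-\mathbf x^*)$ converges to the law of $(X,X_0,G_0,\dots,G_T)$ in the Wasserstein distance $W_2$. Moreover, $\langle\mathbf z_s,\mathbf z_t\rangle\to\delta\langle G_s,G_t\rangle$ and $\langle\mathbf e,\mathbf z_t\rangle\to\delta\sigma^2$.

**Lemma 4.2.** *Suppose that $\chi<1$ and $\|G_t\|\to\tau$. Put $\mathbf x^\circ=\mathbf x_{T+1}$. For every $\varepsilon>0$ and all large $T$, w.h.p. each of the following is at most $\varepsilon$:*
$$\|\mathbf x^\circ-\mathbf x_T\|,\qquad\|A^\top(\mathbf b-A\mathbf x^\circ)-\omega(\mathbf v_T-\mathbf x^\circ)\|,\qquad|F_n(\mathbf x^\circ)-\hat f|.$$

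*Proof.* By (4.4), and by (2.3) applied conditionally on $X$,
$$\|G_{t+1}-G_t\|=\|X_{t+1}-X_t\|/\sqrt\delta\le\sqrt\chi\,\|G_t-G_{t-1}\|+o(1)\quad(t\to\infty).$$
So these increments tend to zero. By state evolution, $\mathbf x_{T+1}-\mathbf x_T$ and $\mathbf z_{T+1}-\mathbf z_T$ are small. Then (4.3) shows that $\mathbf b-A\mathbf x^\circ-\omega\mathbf z_T$ is small. Since $A^\top\mathbf z_T=\mathbf v_T-\mathbf x_T$ and $\|\mathbf z_T\|$ is close to $R$, the claims follow. ∎

## 5. Theoretical analysis

### 5.1. Main results

**Theorem 5.1.** *In the setting of Section 2, let $(\tau,\theta)$ be a regular fixed point.*

*(i) Suppose $\chi<1$. Then w.h.p. (1.1) has exactly one global minimizer $\hat{\mathbf x}$, and in probability*

$$\frac{F(\hat{\mathbf x})}n\to\hat f,\qquad\frac{\|\hat{\mathbf x}-\mathbf x^*\|_2^2}{n}\to\delta(\tau^2-\sigma^2),\qquad\frac{\|\hat{\mathbf x}\|_0}n\to p. \tag{5.1}$$

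*There are $\varepsilon_0,C>0$ and $\vartheta<1$, independent of $n$, such that w.h.p. every run of (4.1) with $F_n(\mathbf x^0)\le\hat f+\varepsilon_0$ satisfies $\|\mathbf x^k-\hat{\mathbf x}\|\le C\vartheta^k$. If (4.4) with $X_0=0$ satisfies $\|G_t\|\to\tau$, then w.h.p. a fixed number of steps of (4.3) from $\mathbf 0$ produces such a starting point.*

*(ii) Suppose $\chi>1$. Then there is $\varepsilon_0>0$ such that $\inf F/n\ge\hat f+\varepsilon_0$ w.h.p.*

For small noise, no hypothesis on the scalar minimizer is needed.

**Theorem 5.2.** *Suppose $\rho<1$, and fix $\alpha>0$ with $\max\{M(\alpha),p_0(\alpha)\}<\delta$. There are $\ell,\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0)$, some $\lambda$ of order $\sigma$ has the following properties w.h.p.*

*(i) The ball $\|\mathbf x-\mathbf x^*\|\le\ell$ contains exactly one stationary point $\hat{\mathbf x}$. Its mean squared error converges in probability to a number $\mathcal E(\sigma)$, and*
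$$\lim_{\sigma\to0}\frac{\mathcal E(\sigma)}{\sigma^2}=\frac{\delta M(\alpha)}{\delta-M(\alpha)}.$$

*(ii) Every run of (4.1) with $\|\mathbf x^0-\mathbf x^*\|\le\sigma^{2/3}$ converges to $\hat{\mathbf x}$ at a linear rate independent of $n$.*

*(iii) If $\delta>\delta_3$, then $\hat{\mathbf x}$ is the unique global minimizer of (1.1).*

Let $\mathcal E_1(\sigma)$ be the infimum, over its regularization parameter, of the limiting mean squared error of the Lasso.

**Corollary 5.3.** *Suppose $\rho<1$ and $\delta>\delta_1$. Then $\alpha$ can be chosen in Theorem 5.2 so that, for all small $\sigma$, ADMM started at a tuned Lasso solution converges w.h.p. to $\hat{\mathbf x}$, and $\mathcal E(\sigma)<\mathcal E_1(\sigma)$. If $a^2<\rho$, one can achieve*

$$\lim_{\sigma\to0}\frac{\mathcal E(\sigma)}{\sigma^2}=\frac{\delta\delta_2}{\delta-\delta_2}<\frac{\delta\delta_1}{\delta-\delta_1}=\lim_{\sigma\to0}\frac{\mathcal E_1(\sigma)}{\sigma^2}. \tag{5.2}$$

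*If $a^2=\rho$, that is, if all nonzero entries have the same magnitude, the left limit can be made arbitrarily close to $\delta\rho/(\delta-\rho)$. This is the value for least squares on the true support.*

For example, take Gaussian nonzero entries, $\rho=0.1$ and $\delta=0.5$. Then $\delta_1\approx0.33$ and $\delta_2\approx0.22$, and the two limits in (5.2) are about $0.40$ and $0.96$.

### 5.2. A conditional comparison

Start (4.3) at $\mathbf x_0=\eta(\mathbf x^*+\tau\mathbf g_{-1})$, where $\mathbf g_{-1}$ is an independent standard Gaussian vector. Then $\|G_t\|=\tau$ for all $t$. This run is used only in the proofs. Fix $T$, and let $o(1)$ denote terms that tend to zero in probability as $n\to\infty$, uniformly over the vectors considered.

Put $\nu=\sigma\sqrt m$, $\bar A=[A,\ \mathbf e/\nu]$ and $\mathbf h(\mathbf x)=(\mathbf x^*-\mathbf x,\nu)$. The entries of $\bar A$ are i.i.d. $\mathcal N(0,1/m)$, and $\bar A\mathbf h(\mathbf x)=\mathbf b-A\mathbf x$. Let $\mathbf h_t=\mathbf h(\mathbf x_t)$, and let $\mathcal H$ and $\mathcal Z$ be the spans of $(\mathbf h_t)_{t\le T}$ and $(\mathbf z_t)_{t\le T}$. By (4.3), $\bar A\mathcal H\subset\mathcal Z$.

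The Gram matrices of both families converge to $\delta\,\mathrm{Cov}(G_0,\dots,G_T)$. This matrix is nonsingular, by induction. Indeed, if $G_0,\dots,G_{t-1}$ are linearly independent, then $X_t$ is not a function of $(X,X_0,G_0,\dots,G_{t-2})$, and (4.4) shows that $G_0,\dots,G_t$ are linearly independent. Thus $U\mathbf h_t=\mathbf z_t$ defines w.h.p. a linear map on $\mathcal H$ that preserves norms up to a factor $1+o(1)$.

Decompose $\mathbf k\in\mathbb R^{n+1}$ as $\mathbf k_\parallel+\mathbf k_\perp$, with $\mathbf k_\parallel\in\mathcal H$ and $\mathbf k_\perp\perp\mathcal H$. For a new independent standard Gaussian vector $\mathbf g$, define
$$K(\mathbf k)=\bar A^\top U\mathbf k_\parallel-\mathbf k_\parallel+\|\mathbf k_\perp\|\,\mathbf g/\sqrt\delta .$$
Since $\langle\mathbf e,\mathbf z_t\rangle\to\delta\sigma^2$, we have $K(\mathbf h_t)=(\mathbf v_t-\mathbf x^*,0)+o(1)$.

We identify each vector in $\mathbb R^n$ with its entry at a uniformly random index. By state evolution, this index can be coupled with $(X,G_0,\dots,G_T)$ and one more independent standard Gaussian variable, so that $\mathbf x^*$, $\mathbf v_t-\mathbf x^*$ and the first $n$ entries of $\mathbf g$ are within $o(1)$ of these variables in $L^2$. Consequently, if $\|\mathbf k\|$ is bounded and bounded away from zero, there is a standard Gaussian variable $Z_{\mathbf k}$ with

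$$K(\mathbf k)=\big(\|\mathbf k\|Z_{\mathbf k}/\sqrt\delta,\ 0\big)+o(1),\qquad\langle Z_{\mathbf k},Z\rangle=\frac{\langle\mathbf k,\mathbf h_T\rangle}{\|\mathbf k\|\,\|\mathbf h_T\|}+o(1), \tag{5.3}$$

where $Z=G_T/\tau$. The pair $(Z_{\mathbf k},Z)$ is jointly Gaussian and independent of $X$. Also $\mathbf x^\circ=\eta(X+\tau Z)+o(1)$.

We also allow the *empty run*, for which $\mathcal H$ and $\mathcal Z$ are trivial and only the first relation in (5.3) is used.

**Lemma 5.4.** *Let $\mathcal K$ be a subset of a ball of fixed radius in $\mathbb R^{n+1}$, and let $\psi:\mathcal K\to\mathbb R$. Both may depend on $\mathbf x^*,\mathbf x_0,\mathbf v_0,\dots,\mathbf v_T$. Suppose that w.h.p. each $\mathbf h\in\mathcal K$ admits $\mathbf k$ in a ball of fixed radius, with $\mathbf k_\perp$ a nonnegative multiple of $\mathbf h_\perp$, such that*
$$2\langle\mathbf k+K(\mathbf k),\mathbf h\rangle-\|\mathbf k\|^2\ge\psi(\mathbf h). \tag{5.4}$$
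*Then for every $\varepsilon>0$, w.h.p. $\|\bar A\mathbf h\|^2\ge\psi(\mathbf h)-\varepsilon$ on $\mathcal K$.*

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal Z$, and put $B(\mathbf h)=\|\mathbf h_\perp\|+\langle\mathbf g,\mathbf h_\perp\rangle/\sqrt\delta$. Completing squares gives
$$\|P\bar A\mathbf h\|^2+B(\mathbf h)_+^2\ge2\langle U\mathbf k_\parallel,\bar A\mathbf h\rangle-\|U\mathbf k_\parallel\|^2+2\|\mathbf k_\perp\|B(\mathbf h)-\|\mathbf k_\perp\|^2.$$
Since $\langle\mathbf g,\mathbf h_\parallel\rangle=o(1)$, the right side equals the left side of (5.4) up to $o(1)$.

On the other hand, $\|\bar A\mathbf h\|^2=\|P\bar A\mathbf h\|^2+\|(I-P)\bar A\mathbf h_\perp\|^2$. So it suffices to show that
$$\|(I-P)\bar A\mathbf h_\perp\|\ge\varphi(\mathbf h):=\big(\psi(\mathbf h)-\varepsilon-\|P\bar A\mathbf h\|^2\big)^{1/2}$$
wherever the root is real. At these points $B_+^2\ge\varphi^2+\varepsilon/2$ w.h.p. As $B$ is bounded w.h.p., we get $B\ge\varphi+\varepsilon'$ for a constant $\varepsilon'>0$.

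Now condition on $\mathbf x^*$, $\mathbf x_0$ and the vectors $\bar A\mathbf h_t$, $\bar A^\top\mathbf z_t$ for $t\le T$. This fixes $P\bar A$, $\mathcal K$ and $\varphi$. Each vector to which $\bar A$ or $\bar A^\top$ was applied is a function of the earlier observations. So the block of $\bar A$ from $\mathcal H^\perp$ to $\mathcal Z^\perp$ is still an i.i.d. Gaussian matrix [2, 6]. Apply Lemma 2.1 to this block. After normalization, the comparison process is $B(\mathbf h)+o(1)$, and the claim follows. ∎

### 5.3. Uniqueness and error bound

In this subsection the fixed point has $(\ell,\mu)$-growth and $\chi<1$. We set
$$\mathcal B=\{\mathbf x:\|\mathbf x-\mathbf x^*\|\le\ell\},\qquad\mu_0=\mu(1-\sqrt\chi)^2/4.$$
We first show that all near-minimizers in $\mathcal B$ lie close to one point.

**Lemma 5.5.** *For every $\varepsilon>0$ and all large $T$, w.h.p. $F_n(\mathbf x)\ge\hat f+\mu_0\|\mathbf x-\mathbf x^\circ\|^2-\varepsilon$ on $\mathcal B$.*

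*Proof.* Let $\mathbf h=\mathbf h(\mathbf x)$, and take for $\mathbf k$ the best nonnegative multiple of $\mathbf h$. By (5.3), the left side of (5.4) is $\big(R(\mathbf x)-\langle Z_{\mathbf h},\mathbf x\rangle/\sqrt\delta\big)_+^2+o(1)$. By (3.5), applied with $Z_{\mathbf h}$ in place of $Z$, this is at least
$$2\big(\hat f+\mu d^2-\lambda r(\mathbf x)\big)-o(1),\qquad\text{where }d=\|\mathbf x-\eta(X+\tau Z_{\mathbf h})\|. \tag{5.5}$$
The triangle inequality gives $\big|\|\mathbf h\|-R\big|\le d+o(1)$. By (2.3) and (5.3),
$$\|\eta(X+\tau Z_{\mathbf h})-\mathbf x^\circ\|\le\sqrt\chi\,R\,\Big\|\frac{\mathbf h}{\|\mathbf h\|}-\frac{\mathbf h_T}{\|\mathbf h_T\|}\Big\|+o(1)\le\sqrt\chi\,\big(\|\mathbf x-\mathbf x_T\|+d\big)+o(1).$$
Therefore $2d\ge(1-\sqrt\chi)\|\mathbf x-\mathbf x^\circ\|-\|\mathbf x^\circ-\mathbf x_T\|-o(1)$. Insert this in (5.5) and apply Lemmas 4.2 and 5.4. ∎

Exact uniqueness also requires curvature. Write $\mathbf s^\circ=\mathrm{sign}(\mathbf x^\circ)$. The next lemma is proved in Appendix A.

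**Lemma 5.6.** *There are $\zeta,\mu_1>0$ such that, for all large $T$, the following holds w.h.p. Every $\mathbf d$ with at most $\zeta n$ nonzero entries outside $\mathrm{supp}(\mathbf x^\circ)$ satisfies*
$$\|A\mathbf d\|^2-\kappa\|\mathbf d\|^2-\frac{2\lambda\langle\mathbf s^\circ,\mathbf d\rangle\langle\mathbf x^\circ,\mathbf d\rangle}{\|\hat Y\|^3}+\frac{3\kappa\langle\mathbf x^\circ,\mathbf d\rangle^2}{\|\hat Y\|^2}\ge\mu_1\|\mathbf d\|^2. \tag{5.6}$$

**Proposition 5.7.** *W.h.p. $F$ has a unique minimizer $\hat{\mathbf x}$ on $\mathcal B$. It is stationary and satisfies (5.1). There are $\varepsilon_1,C>0$ such that w.h.p. (4.2) holds whenever $\|\mathbf x-\hat{\mathbf x}\|\le\varepsilon_1$. For every $\varepsilon>0$, w.h.p.*
$$F_n(\mathbf x)\ge\hat f+\mu_0\|\mathbf x-\hat{\mathbf x}\|^2-\varepsilon\quad\text{on }\mathcal B. \tag{5.7}$$

*Proof.* Take $\varepsilon$ small and then $T$ large. Call $\mathbf x$ *$\varepsilon$-critical* if $\|\mathbf x-\mathbf x^\circ\|\le\varepsilon$ and $\|\mathbf w\|\le\varepsilon$ for some $\mathbf w\in\partial F(\mathbf x)$.

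For such a point, take $\mathbf s$ from (2.1) and put $\mathbf v=\mathbf x/c+\theta\mathbf s$, so that $\mathbf x=\eta(\mathbf v)$. By (2.1) and (3.4),
$$A^\top(\mathbf b-A\mathbf x)=\omega\theta\mathbf s-\kappa\mathbf x+O(\varepsilon)=\omega(\mathbf v-\mathbf x)+O(\varepsilon).$$
Lemma 4.2 now gives $\|\mathbf v-\mathbf v_T\|=O(\varepsilon)$. By Markov's inequality, only $O(\varepsilon^{2/3})n$ entries of $\mathbf v-\mathbf v_T$ exceed $\varepsilon^{2/3}$ in magnitude. Since $V$ has a bounded density, only $O(\varepsilon^{2/3})n$ entries of $\mathbf v_T$ are within $\varepsilon^{2/3}$ of $\pm\theta$. Hence $\mathrm{sign}(\mathbf x)$ and $\mathbf s^\circ$ differ in $O(\varepsilon^{2/3})n$ entries.

Let $\mathbf x,\mathbf x'$ be $\varepsilon$-critical and $\mathbf d=\mathbf x'-\mathbf x$. Then Lemma 5.6 applies to $\mathbf d$. Along the segment, the function $\phi$ in (2.2) has derivative $\langle\mathbf s^\circ,\mathbf d\rangle+O(\varepsilon^{1/3})\|\mathbf d\|$. By (2.2) and (5.6), the second derivative of $F_n$ along the segment is at least $\mu_1\|\mathbf d\|^2/2$. Thus
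$$F_n(\mathbf x')\ge F_n(\mathbf x)+\langle\mathbf w,\mathbf x'-\mathbf x\rangle+\tfrac{\mu_1}{4}\|\mathbf x'-\mathbf x\|^2\quad\text{for }\mathbf w\in\partial F(\mathbf x). \tag{5.8}$$

A minimizer on $\mathcal B$ exists by lower semicontinuity. By Lemmas 4.2 and 5.5, every minimizer is within $\varepsilon/2$ of $\mathbf x^\circ$. It is therefore interior, stationary and $\varepsilon$-critical, and (5.8) shows that it is unique.

Now let $\|\mathbf x-\hat{\mathbf x}\|\le\varepsilon/2$ and $\mathbf w\in\partial F(\mathbf x)$. If $\|\mathbf w\|\le\varepsilon$, then (5.8) with $\mathbf x'=\hat{\mathbf x}$ gives
$$F_n(\mathbf x)-F_n(\hat{\mathbf x})+\tfrac{\mu_1}{4}\|\mathbf x-\hat{\mathbf x}\|^2\le\|\mathbf w\|\,\|\mathbf x-\hat{\mathbf x}\|,$$
which implies (4.2). If $\|\mathbf w\|>\varepsilon$, then (4.2) holds because its left side is bounded.

Finally, $\varepsilon$ can be taken arbitrarily small. Hence (5.1) and (5.7) follow from state evolution, the comparison of signs above, and Lemmas 4.2 and 5.5. ∎

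### 5.4. Global convergence and comparison with the Lasso

*Proof of Theorem 5.1.* Apply Lemma 5.4 to the empty run and to $\mathbf h=(\mathbf x,0)$ with $\|\mathbf x\|=1$ and $r(\mathbf x)\le r_1$. By (3.6), w.h.p.
$$\|A\mathbf x\|\ge\tfrac12(1-\sqrt{\delta'/\delta})\|\mathbf x\|\quad\text{whenever }r(\mathbf x)\le r_1.$$
So for a large fixed $\ell$, and for any value of $\chi$, w.h.p.
$$F_n\ge\lambda r_1>\hat f\quad\text{outside }\mathcal B. \tag{5.9}$$

If $\chi<1$, the point $\hat{\mathbf x}$ of Proposition 5.7 is therefore the unique global minimizer. For small $\varepsilon_0$, (5.7) and (5.9) place the set $\{F_n\le\hat f+\varepsilon_0\}$ within distance $\varepsilon_1$ of $\hat{\mathbf x}$. Lemma 4.1 gives linear convergence, and Lemma 4.2 gives the last assertion of (i). Part (ii) is proved in Appendix B. ∎

*Proof of Theorem 5.2.* Take $\theta=\alpha\tau$. By Proposition 3.3(i), as $\tau\to0$ we have $\chi\to p_0(\alpha)/\delta<1$ and $\omega\to1-p_0(\alpha)/\delta>0$. By continuity, every small $\sigma$ arises from some small $\tau$, and $\lambda$ is of order $\sigma$. Proposition 3.3(ii) gives a radius $\ell\le1/4$, independent of $\sigma$, for which $\mu_0\ge8\lambda$. Proposition 5.7 provides $\hat{\mathbf x}$, and (5.1) with Proposition 3.3(i) gives its error.

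We extend (4.2) to all of $\mathcal B$. Let $\mathbf x\in\mathcal B$, $\mathbf w\in\partial F(\mathbf x)$ and $d=\|\mathbf x-\hat{\mathbf x}\|\ge\varepsilon_1$. W.h.p. all points of $\mathcal B$ have norm at least $1/2$. Hence (5.7) with small $\varepsilon$, together with (2.2), gives
$$7\lambda d^2\le F_n(\mathbf x)-F_n(\hat{\mathbf x})\le\|\mathbf w\|d+6\lambda d^2.$$
So $\|\mathbf w\|\ge\lambda d$, and (4.2) holds on $\mathcal B$. This proves (i).

For (ii), note that $F_n(\mathbf x^0)=O(\sigma)$ and $F_n(\mathbf x^0)-\hat f=O(\sigma^{4/3})$. By (5.7) and Lemma 4.1, any iterate in $\mathcal B$ is within $O(\sigma^{1/6})$ of $\mathbf x^*$, and each step has length $O(\sigma^{1/2})$. For small $\sigma$, induction shows that all iterates stay in $\mathcal B$. The second part of Lemma 4.1 then applies.

Part (iii) follows from Proposition 3.3(iii) and (5.9): both $\hat{\mathbf x}$ and the global minimizer in Theorem 5.1(i) are limits of the same AMP run, so the latter lies in $\mathcal B$ and equals $\hat{\mathbf x}$. ∎

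*Proof of Corollary 5.3.* By [3], the limiting error of the Lasso is $\delta(\tau^2-\sigma^2)$, where $\tau^2=\sigma^2+\tau^2M_\tau(t)/\delta$ for some $t>0$, and $M_\tau(t)=\|\mathrm{soft}(X+\tau Z,t\tau)-X\|^2/\tau^2$.

As $\tau\to0$, $M_\tau(t)\to M(t)+t^2a^2$ locally uniformly in $t$. For $t\ge t_0$, the squared bias alone is at least $\rho t_0^2-o(1)$. Hence $\inf_tM_\tau(t)\ge\delta_1-o(1)$, and $\liminf\mathcal E_1(\sigma)/\sigma^2\ge\delta\delta_1/(\delta-\delta_1)$. The matching upper bound is the noise sensitivity theorem of [8]; see also [19]. In particular, a tuned Lasso solution is within $O(\sigma)$ of $\mathbf x^*$, so Theorem 5.2(ii) applies.

If $a^2<\rho$, take the minimizer $\alpha$ of $M$. The identity in Remark 3.5 gives $p_0(\alpha)=M(\alpha)=\delta_2<\delta_1$. If $a^2=\rho$, both $M(\alpha)$ and $p_0(\alpha)$ tend to $\rho$ as $\alpha\to\infty$. In either case Theorem 5.2(i) completes the proof. ∎

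## 6. Conclusions

For Gaussian measurements and a regular scalar minimizer, the index $\chi$ determines whether the scalar formula gives the optimal value of the $L_1/L_2$ model. When $\chi<1$, the global minimizer is unique, its error is explicit, and ADMM reaches it at a dimension-free rate from a nearly optimal start. For small noise above the Donoho–Tanner threshold, a Lasso solution is a sufficient start, and the output is strictly more accurate than the optimally tuned Lasso.

We have not determined the optimal value when $\chi>1$, nor treated the case $\chi=1$. Outside the small-noise regime, a starting point is guaranteed only under the convergence condition in Theorem 5.1(i). Coherent matrices, such as the oversampled DCT, are also not covered.

## Appendix A. Proof of Lemma 5.6

Let $E=\{|V|>\theta\}$. For $D\in L^2$, define
$$q_1(D)=\frac{\langle(V-\hat Y)1_E,D\rangle}R,\qquad q_2(D)=\Big(\|D\|^2-\frac{\langle(X-\hat Y)1_E,D\rangle^2}{R^2}\Big)^{1/2},$$
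$$q_3(D)=-\kappa\|D\|^2-\frac{2\lambda\langle\mathrm{sign}\hat Y,D\rangle\langle\hat Y,D\rangle}{\|\hat Y\|^3}+\frac{3\kappa\langle\hat Y,D\rangle^2}{\|\hat Y\|^2},\qquad Q=q_1^2+\omega q_2^2+q_3.$$

Suppose that $D$ is bounded and vanishes where $|\hat Y|$ is below some positive level. Then $t\mapsto\mathcal F(\hat Y+tD)$ is smooth near $0$, with second derivative $Q(D)$ at $0$. By (3.5) and density, $Q(D)\ge2\mu\|D\|^2$ for all $D$ supported on $E$. A component supported off $E$ adds $\omega-\kappa=\omega/c$ times its squared norm. Therefore
$$Q(D)\ge\mu'\|D\|^2\ \text{ on }L^2,\qquad\mu'=\min\{2\mu,\omega/c\}. \tag{A.1}$$

Let $\mathbf d$ be as in the lemma, with $\|\mathbf d\|=1$, and let $D$ be the corresponding random variable. Put $\mathbf h=(\mathbf d,0)$, and let $\mathbf h'$ be its component orthogonal to $\mathbf h_T$. The last entry of $\mathbf h_T$ is $\nu$, so $\|\mathbf h'\|\ge\sigma/\tau-o(1)$. By (5.3), $Z_{\mathbf h'}=Z'+o(1)$, where $Z'$ is standard Gaussian and independent of $(X,Z)$.

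In (5.4), take
$$\mathbf k=t_1\frac{\mathbf h_T}{\|\mathbf h_T\|}+t_2\frac{\mathbf h'}{\|\mathbf h'\|},\qquad t_1\in\mathbb R,\quad t_2\ge0.$$
Maximizing over $t_1$ and $t_2$ makes the left side of (5.4) equal to
$$\frac{\langle\mathbf v_T-\mathbf x_T,\mathbf d\rangle^2}{R^2}+\Big(\|\mathbf h'\|+\frac{\langle Z',D\rangle}{\sqrt\delta}\Big)_+^2+o(1). \tag{A.2}$$

The variable $D$ vanishes off $E$, except on an event of probability $\zeta+o(1)$. That event contributes $O(\zeta^{1/4})+o(1)$ to its inner products with $X$, $Z$ and $Z'$. Write
$$D=D_0-\xi\,Z'1_E/\sqrt p,\qquad D_0\perp Z'1_E.$$
Then (A.2) equals $q_1(D)^2+(q_2(D)-\sqrt{\bar p}\,\xi)_+^2$, and the last three terms on the left of (5.6) sum to $q_3(D)$. Both statements hold up to an error $O(\zeta^{1/4}+\|\mathbf x^\circ-\mathbf x_T\|)+o(1)$, with a constant independent of $T$.

The unit vector $Z'1_E/\sqrt p$ is orthogonal to all functions of $(X,Z)$. Hence
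$$q_1(D)=q_1(D_0),\qquad q_2(D)^2=q_2(D_0)^2+\xi^2,\qquad q_3(D)=q_3(D_0)-\kappa\xi^2.$$
In particular $q_2(D)\ge|\xi|$, so the positive part can be dropped. Using $1-\omega=c\bar p$ and $\omega-\kappa=1/c-\bar p$, we obtain the identity
$$q_1(D)^2+\big(q_2(D)-\sqrt{\bar p}\,\xi\big)^2+q_3(D)=Q(D_0)+\frac1c\big(\sqrt\chi\,q_2(D)-\xi\big)^2.$$
By (A.1) and $q_2(D)\le|\xi|+\|D_0\|$, this is at least
$$\mu'\|D_0\|^2+\frac1c\big((1-\sqrt\chi)|\xi|-\|D_0\|\big)_+^2.$$
Because $\chi<1$, this expression has a positive minimum on the circle $\|D_0\|^2+\xi^2=1$. Call the minimum $3\mu_1$. Choose $\zeta$ small and $T$ large so that the errors total less than $\mu_1$. Lemma 5.4 with $\varepsilon=\mu_1$ then gives (5.6). ∎

## Appendix B. Proof of Theorem 5.1(ii)

We show that a minimizer with value near $\hat f$ would be a stationary point of a kind that is exponentially unlikely to exist. We fix a small $\varepsilon'>0$ and then a much smaller $\varepsilon>0$. Implied constants depend on neither.

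**Step 1: localization.** Call $\mathbf x$ *typical* if the empirical law of $(\mathbf x^*,\mathbf x)$ is within $\varepsilon$ of the law of $(X,\hat Y)$ in $W_2$. The derivation of (5.5) does not use $\chi<1$ and applies to the empty run. For atypical $\mathbf x$ it has $d\ge\varepsilon-o(1)$.

Lemma 5.4 and (5.9) thus give $\varepsilon_0\in(0,\varepsilon)$ such that w.h.p. $F_n\ge\hat f-\varepsilon_0$ everywhere, and every point with $F_n\le\hat f+3\varepsilon_0$ is typical and lies in $\mathcal B$. At a typical point, $\|\mathbf x\|$, $r(\mathbf x)$ and $\|\mathbf h(\mathbf x)\|$ are within $O(\varepsilon)$ of $\|\hat Y\|$, $r(\hat Y)$ and $R$. So the points with $F_n\le\hat f+3\varepsilon_0$ also satisfy
$$\|\mathbf b-A\mathbf x\|=\omega R+O(\varepsilon). \tag{B.1}$$

**Step 2: counting.** Let $\mathbf w$ be independent and uniform on $\{\|\mathbf w\|\le1/n\}$, with density $\varpi$. If $\inf F_n<\hat f+\varepsilon_0$, then a minimizer of $F_n-\langle\mathbf w,\cdot\rangle$ on $\{\|\mathbf x-\mathbf x^*\|\le2\ell\}$ has $F_n\le\hat f+3\varepsilon_0$. It is typical and interior, and it satisfies (B.1) and $\mathbf w\in\partial F(\mathbf x)$.

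Parametrize the pairs $(\mathbf x,\mathbf s)$ in (2.1) by $\mathbf v=\mathbf x/c+\theta\mathbf s$. The right side of (2.1) becomes a locally Lipschitz map $\Psi(\mathbf v)$ on $\{\eta(\mathbf v)\ne\mathbf 0\}$. Let $\mathcal V$ be the set of $\mathbf v$ for which $\eta(\mathbf v)$ is typical. It depends only on $\mathbf x^*$, on which we condition, and $\|\mathbf v\|=O(1)$ on it. Let $J(\mathbf v)$ be the indicator of (B.1). By the area formula, the probability over $\mathbf w$ that a point as above exists is at most
$$\int_{\mathcal V}J(\mathbf v)\,\varpi(\Psi(\mathbf v))\,|\det\Psi'(\mathbf v)|\,d\mathbf v. \tag{B.2}$$

**Step 3: the density.** Fix $\mathbf v\in\mathcal V$, and put $\mathbf x=\eta(\mathbf v)$, $\mathbf h=\mathbf h(\mathbf x)$ and $\mathbf z=\bar A\mathbf h$. The variable $m\|\mathbf z\|^2/\|\mathbf h\|^2$ is chi-squared with $m$ degrees of freedom. Chernoff's bound gives
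$$\mathbb P(J=1)\le\exp\big(m(\log\omega+\tfrac12(1-\omega^2))+O(\varepsilon)n\big).$$

Condition on $\mathbf z$ with $J=1$. Then $\bar A^\top\mathbf z$ is the sum of $(\|\mathbf z\|^2/\|\mathbf h\|^2)\mathbf h$ and an isotropic Gaussian vector on $\mathbf h^\perp$, whose variance per coordinate is $\omega^2\tau^2+O(\varepsilon)$. Dropping the last coordinate multiplies the density by $\|\mathbf h\|_2/\nu=O(1)$.

On the support of $\varpi(\Psi(\mathbf v))$, we have $A^\top\mathbf z=\omega(\mathbf v-\mathbf x)+O(\varepsilon)$. By Pythagoras' theorem, the Gaussian part then has squared norm
$$\|\bar A^\top\mathbf z-\omega\mathbf h\|^2-\Big(\omega-\frac{\|\mathbf z\|^2}{\|\mathbf h\|^2}\Big)^2\|\mathbf h\|^2\ge\omega^2\|\mathbf v-\mathbf x^*\|^2-\omega^2(1-\omega)^2R^2-O(\varepsilon).$$
Let $\phi_\tau$ be the density of $\mathcal N(\mathbf x^*,\tau^2I)$. Combining these estimates gives
$$\mathbb E\big[J(\mathbf v)\,\varpi(\Psi(\mathbf v))\big]\le\omega^{-n}\phi_\tau(\mathbf v)\exp\big(m(\log\omega+1-\omega)+O(\varepsilon)n\big). \tag{B.3}$$

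**Step 4: the Jacobian.** Let $\Lambda=\mathrm{supp}(\mathbf x)$. For $i\notin\Lambda$, the $i$-th column of $\Psi'$ is $\omega+O(\varepsilon)$ times the $i$-th coordinate vector. The $\Lambda\times\Lambda$ block is
$$c\big(A_\Lambda^\top A_\Lambda-(\kappa+O(\varepsilon))I+W\big),$$
where $W$ has rank at most two and bounded norm. Thus w.h.p. $|\det\Psi'|\le C^n$ throughout $\mathcal V$. Let $l_i$ be the eigenvalues of $A_\Lambda^\top A_\Lambda$. Interlacing of singular values gives the finer bound
$$|\det\Psi'|\le e^{O(\varepsilon)n}\,\omega^n(c/\omega)^{|\Lambda|}\prod_i(|l_i-\kappa|+\varepsilon'). \tag{B.4}$$

The logarithm of the product is an $O(\sqrt n/\varepsilon')$-Lipschitz function of $A$ in the Frobenius norm. Its deviations of order $n$ therefore have probability $e^{-\Omega(n^2)}$, which permits a union bound over all $\Lambda$.

Let $\mathrm{MP}$ be the Marchenko–Pastur law with ratio $\bar p$. Since $\chi\neq1$,
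$$\kappa=1+\bar p-(c\bar p+1/c)<(1-\sqrt{\bar p})^2,$$
so $\kappa$ lies below its support. Hence w.h.p., simultaneously for all $\Lambda$ with $\big||\Lambda|/n-p\big|\le\varepsilon'$,
$$\frac1m\sum_i\log(|l_i-\kappa|+\varepsilon')\le\bar p\int\log(t-\kappa)\,d\mathrm{MP}(t)+o_{\varepsilon'}(1), \tag{B.5}$$
where $o_{\varepsilon'}(1)\to0$ as $\varepsilon'\to0$.

Other support sizes are negligible. A typical point has at least $(p-O(\sqrt\varepsilon))n$ nonzero entries, and at most $(p+\varepsilon)n$ entries larger than $\sqrt\varepsilon$ in magnitude. So if $|\Lambda|>(p+\varepsilon')n$, then at least $\varepsilon'n/2$ entries satisfy $\theta<|v_i|\le\theta+\sqrt\varepsilon$. These $\mathbf v$ have $\phi_\tau$-measure at most $2^n(C\sqrt\varepsilon)^{\varepsilon'n/2}$. For small $\varepsilon$, (B.3) and the bound $C^n$ make their contribution at most $e^{-n}$.

**Step 5: the exponent.** Restrict to the high-probability event on $A$ used in Step 4. By (B.3)–(B.5), the expectation of (B.2) on this event is at most $e^{-n}+\exp\big(m(\Sigma+o_{\varepsilon'}(1))\big)$, where
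$$\Sigma=\log\omega+1-\omega+\bar p\log(c/\omega)+\bar p\int\log(t-\kappa)\,d\mathrm{MP}(t).$$

Define $H(u)=\bar p\log(1-u-\kappa)-\log(1-u)-u$. Its critical points are the roots of $u^2-(1+\bar p-\kappa)u+\bar p$. For any $\kappa<(1-\sqrt{\bar p})^2$, with $u_-$ the smaller root,
$$\bar p\int\log(t-\kappa)\,d\mathrm{MP}(t)=H(u_-).$$
Indeed, the Stieltjes transform of $\mathrm{MP}$ at $\kappa$ is $1/(1-u_--\kappa)$, so the two sides have the same derivative in $\kappa$. Their difference tends to zero as $\kappa\to-\infty$.

For our $\kappa$, the roots are $1/c$ and $c\bar p=1-\omega$. The condition $\chi>1$ says exactly that $1/c$ is the smaller one. Since $\omega-\kappa=\omega/c$, we obtain
$$\Sigma=H(1/c)-H(c\bar p)=-\int_{1/c}^{c\bar p}\frac{(u-1/c)(c\bar p-u)}{(1-u)(1-u-\kappa)}\,du<0.$$
Choosing $\varepsilon'$ and then $\varepsilon$ small makes the expectation above exponentially small. Hence $\mathbb P(\inf F_n<\hat f+\varepsilon_0)\to0$. ∎
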